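# On the Choice of the Energy Demand at a Given Decay Rate in Energy Harvesting Wireless Communications

Claude

*Autonomous unpublished manuscript*

**Abstract**—An overflow constraint on the battery of an energy harvesting (EH) transmitter fixes the energy decay rate, but leaves the distribution of the energy demand almost free. In this paper, demands with the same decay rate are compared, for independent and identically distributed (i.i.d.) arrivals and demands that are independent of each other. When the arrivals have a decreasing failure rate, a more variable demand is shown to lower the energy outage probability. The constant demand is then the worst choice, and a two-level demand is the best. When the arrivals have an increasing failure rate and satisfy a mild density bound, the constant demand is the best among demands with a log-concave distribution function. The first ordering extends to the effective capacity of links whose rate saturates, for demands at or above the saturation level. Finally, for exponential arrivals, the effective capacity is obtained exactly for every demand. For these arrivals and the Gaussian channel, two demand levels are optimal, and one level is strictly suboptimal at all small decay rates.

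**Index Terms**—Energy harvesting, energy decay rate, energy outage, effective capacity, failure rate, stochastic ordering.

## I. Introduction

A transmitter powered by harvested energy has to spend fast enough to keep its battery from overflowing, and slowly enough to keep it from running empty. Akın and Gursoy [1] express the first requirement through the *energy decay rate* $\mu$, the exponent of the tail of the battery level. They then study the outage probability, the average service rate and the effective capacity as functions of $\mu$. Their model admits random demands, while their performance curves use a constant one.

However, $\mu$ fixes only one exponential moment of the demand, so infinitely many demand distributions meet the same overflow constraint. We ask which of them the transmitter should use. The constant demand is the natural candidate, because it has no fluctuations and has the smallest mean. We show that it can nevertheless produce more outages than any other.

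### A. Related Work

The authors in [2] and [3] studied policies that observe the battery level, and the author in [4] applied the decay rate approach to imperfect batteries. Here, as in [1], the demand is drawn independently of the arrivals.

The battery level is the waiting time in a GI/G/1 queue whose service times are the energy arrivals and whose interarrival times are the demands. Classical comparisons of such queues hold the *mean* interarrival time fixed [6]–[8]. The authors in [9] treated the decay rate as the objective under moment constraints, whereas we treat it as the constraint.

Two facts at a fixed decay rate are known. With exponential service times, the decay rate determines the waiting time distribution [15]. For other service times, the martingale bounds of Ross [10] give the endpoint $1-1/M(\mu)$ in Theorems 1 and 2 below. We are not aware of an earlier ordering of demand distributions at a fixed decay rate.

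Our proof of Theorem 1 builds on Szekli [11] and Shanthikumar [12], who showed through ladder heights that waiting times inherit a decreasing failure rate. It also uses the coupling of Brown [13]. Related results on delayed renewal processes appear in [14].

### B. Contributions

For i.i.d. demands with a common decay rate, we have the following contributions:

1. For arrivals with a decreasing failure rate (DFR), we order the battery levels by the variability of the demand. This identifies the demands with the smallest and the largest outage probability.
2. For arrivals with an increasing failure rate (IFR) and a mild density bound, we show that the constant demand minimizes the outage probability among demands with a log-concave distribution function.
3. We identify the demand that maximizes the effective capacity for DFR arrivals and a saturating link, among demands at or above the saturation level. For exponential arrivals and the additive white Gaussian noise (AWGN) channel, we show that two levels are optimal among all demands.

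Section II describes the model. Sections III and IV treat the battery and the throughput, Section V gives examples, and Section VI concludes. The proofs are in the Appendix.

## II. System Model

### A. Energy Harvesting and Storage

The arrivals $u(i)\ge0$ are i.i.d. with density $f$, tail $\bar F$ and moment generating function $M(s)=\mathbb E[e^{su}]$. They are DFR if the failure rate $\rho=f/\bar F$ is non-increasing on $(0,\infty)$, and IFR if it is non-decreasing where $\bar F>0$. Mixtures of exponentials and gamma distributions with shape at most one are DFR. Weibull and gamma distributions with shape at least one are IFR.

The demands $p(i)\in[0,\infty]$ are i.i.d. and independent of the arrivals, with $L(s)=\mathbb E[e^{-sp}]$. The value $\infty$ instructs the transmitter to spend all it has. With an infinite-size battery, the available, consumed and stored energies in frame $i$ are
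$$\xi(i)=e(i-1)+u(i),\qquad p_{\rm c}(i)=\min\{\xi(i),p(i)\},\qquad e(i)=[\xi(i)-p(i)]^+ .$$
We drop the time index in the steady state. The energy outage probability is
$$\pi_0(p)=\Pr\{\xi<p\}=\Pr\{e=0\}.$$
In particular, a frame with infinite demand counts as an outage.

### B. Data Buffer

The transmitter serves $s(i)$ bits in a frame of $N$ symbols. The service depends on $p_{\rm c}(i)$ and on a fading coefficient, which is i.i.d. and independent of the energy processes. For a quality-of-service exponent $\theta>0$, let
$$\phi(x)=\mathbb E\big[e^{-\theta s(i)}\mid p_{\rm c}(i)=x\big].$$
We assume that $\phi$ is non-increasing. The effective capacity [5], in bits per channel use, is
$$C_E(\theta,p)=-\frac{\ln\chi(p)}{N\theta},\qquad \chi(p)=\lim_{t\to\infty}\Big(\mathbb E\prod_{i=1}^t\phi(p_{\rm c}(i))\Big)^{1/t}.\tag{1}$$

The expectation in (1) is non-increasing in $e(0)$. Hence, it is submultiplicative when $e(0)=0$, and the limit exists. A steady-state start gives the same limit because $\pi_0>0$.

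We work directly from (1). The formula in [1, Theorem 1] assigns one service distribution to all outage frames, whereas the energy available in such a frame generally depends on the time since the previous outage.

## III. Energy Storage Characterization

### A. Energy Overflow

Throughout, $\mu>0$ and $M(\mu)<\infty$. For i.i.d. processes, the balance equation of [1] that determines the decay rate becomes
$$M(\mu)L(\mu)=1.\tag{2}$$
It implies the stability condition $\mathbb E[u]<\mathbb E[p]$.

**Definition 1.** Let $\mathcal P_\mu$ be the set of demand distributions satisfying (2). For $p_1,p_2\in\mathcal P_\mu$, we call $p_2$ *more variable* than $p_1$, written $p_1\preceq p_2$, if
$$\mathbb E[\Gamma(e^{-\mu p_1})]\le\mathbb E[\Gamma(e^{-\mu p_2})]$$
for every continuous convex function $\Gamma$ on $[0,1]$.

The constant demand in $\mathcal P_\mu$ is $p^\star=\mu^{-1}\ln M(\mu)$. For $0\le a\le p^\star\le b\le\infty$, let $p_{a,b}$ be the member of $\mathcal P_\mu$ supported on $\{a,b\}$. Every $p\in\mathcal P_\mu$ with values in $[a,b]$ satisfies
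$$p^\star\preceq p\preceq p_{a,b}\preceq p_{0,\infty}.\tag{3}$$
The demand $p_{0,\infty}$ causes an outage exactly when it is infinite, so $\pi_0(p_{0,\infty})=1-1/M(\mu)$.

### B. Energy Outage

**Theorem 1.** *Let the arrivals be DFR, and let $p_1\preceq p_2$ in $\mathcal P_\mu$. Then the corresponding battery levels satisfy*
$$\Pr\{e_1>x\}\le\Pr\{e_2>x\}\qquad\text{for all }x\ge0.$$
*Consequently, every $p\in\mathcal P_\mu$ with values in $[a,b]$ satisfies*
$$1-\frac1{M(\mu)}\le\pi_0(p_{a,b})\le\pi_0(p)\le\pi_0(p^\star).\tag{4}$$
*The two ends of (4) coincide if and only if the arrivals are exponential.*

*Proof:* See Appendix B.

**Theorem 2.** *Let the arrivals be IFR with $e^{\mu x}f(x)$ bounded. If $p\in\mathcal P_\mu$ and $x\mapsto\Pr\{p\le x\}$ is log-concave on $\mathbb R$, then*
$$\pi_0(p^\star)\le\pi_0(p)\le1-\frac1{M(\mu)}.\tag{5}$$
*The upper bound holds for every $p\in\mathcal P_\mu$.*

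*Proof:* See Appendix C.

**Remark 1.** The demands $p^\star$ and $p_{0,\infty}$ exchange roles between (4) and (5). The condition on the demand in Theorem 2 covers all log-concave densities, all non-increasing densities, and the demands $p_{a,\infty}$. It does not cover demands with two finite levels.

## IV. Transmission Throughput

### A. Average Data Service Rate

The throughput curves in [1] use exponential arrivals. For these arrivals, the classical GI/M/1 solution makes the constant demand optimal on average.

**Proposition 1.** *Let the arrivals be exponential, and let $\mathbb E[s(i)\mid p_{\rm c}(i)=x]$ be non-decreasing and concave in $x$. Then $p^\star$ maximizes the average data service rate over $\mathcal P_\mu$.*

*Proof:* See Appendix E.

### B. Effective Capacity

The conclusion changes under a constraint on the data buffer. We say that the link *saturates at $a$* if $\phi$ is constant on $[a,\infty)$. An example is an AWGN link whose highest transmission rate requires energy $a$.

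**Theorem 3.** *Let the arrivals be DFR, and let the link saturate at $a\le p^\star$. If $p_1\preceq p_2$ in $\mathcal P_\mu$ and both demands are at least $a$, then*
$$C_E(\theta,p_1)\le C_E(\theta,p_2).$$
*Hence, among the demands in $\mathcal P_\mu$ with values in $[a,b]$, $p_{a,b}$ maximizes the effective capacity and $p^\star$ minimizes it.*

*Proof:* See Appendix D.

In this setting, energy spent above $a$ serves only to meet the overflow constraint. Theorem 3 says that it is best spent rarely and in large amounts.

For exponential arrivals, we can dispense with saturation. We take their mean as the unit of energy, so that $0<\mu<1$.

**Theorem 4.** *Let the arrivals be exponential with unit mean, and let $p\in\mathcal P_\mu$. For $0<\beta<1$, define*
$$A(\beta)=\mathbb E\int_0^p\phi(x)e^{-\beta x}dx,\qquad B(\beta)=\frac{\mathbb E[\phi(p)e^{-\beta p}]}{1-\beta}.$$
*Then*
$$\chi(p)=\inf_{\beta}\max\{A(\beta),B(\beta)\}=\max\Big\{\mathbb E[\phi(p)],\ \sup_\beta\min\{A(\beta),B(\beta)\}\Big\}.\tag{6}$$

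*Proof:* See Appendix E.

In the AWGN channel with Gaussian codebooks and average signal-to-noise ratio $\mathsf{snr}$, we have
$$\phi(x)=(1+\mathsf{snr}\,x)^{-\gamma},\qquad\gamma=\theta N/\ln2.\tag{7}$$

**Theorem 5.** *Let the arrivals be exponential with unit mean, and let $\phi$ be given by (7). Let $v>1$ solve*
$$v^\gamma-v=(\gamma-1)\,\mathsf{snr},$$
*or $v\ln v=\mathsf{snr}$ when $\gamma=1$.*

1. *For every $\mu\in(0,1)$, the maximum of $C_E(\theta,p)$ over $\mathcal P_\mu$ is attained by a demand with at most two values in $[0,\infty]$.*
2. *This maximum is at most $\log_2v$, and it tends to $\log_2v$ as $\mu\to0$.*
3. *There is $\Delta>0$, depending only on $\gamma$ and $\mathsf{snr}$, such that $C_E(\theta,p^\star)\le\log_2v-\Delta$ for all $\mu\in(0,1)$.*

*Proof:* See Appendix F.

**Remark 2.** With exponential arrivals, all demands in $\mathcal P_\mu$ have the same outage probability and the same battery distribution. The gain in Theorem 5 therefore costs nothing in overflows or outages.

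## V. Numerical Results

### A. Energy Outage Probability

We set $\mu=0.05$ and consider three arrival distributions with unit mean. The DFR example mixes exponentials of rates $1.8$ and $0.2$ with weights $0.9$ and $0.1$.

For two-phase arrivals with rates $\nu_1$ and $\nu_2$, the Wiener–Hopf factorization gives $\pi_0=\mu s_2/(\nu_1\nu_2)$. Here, $s_2$ is the second positive root of $M(s)L(s)=1$, with $M$ continued as a rational function.

| Arrivals | Constant demand | Exponential demand | $p_{0,\infty}$ |
|---|---|---|---|
| Mixture (DFR) | 0.211 | 0.153 | 0.056 |
| Exponential | 0.050 | 0.050 | 0.050 |
| Erlang-2 (IFR) | 0.032 | 0.037 | 0.049 |

### B. Effective Capacity

We take exponential arrivals, let $\mu\to0$, and evaluate (6).

First, consider a link that serves $r$ bits when $p_{\rm c}\ge1/2$ and nothing otherwise, with $\theta r=\ln2$. The effective capacity tends to the full rate $r/N$ under $p_{1/2,\infty}$, and to about $0.71\,r/N$ under the constant demand.

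With Gaussian codebooks, the gain can be modest. For $\gamma=2$ and $\mathsf{snr}=2$, the optimum tends to exactly $1$ bit per channel use, and the constant demand gives about $0.966$.

## VI. Conclusion

We have compared i.i.d. energy demands that meet the same overflow constraint. The failure rate of the arrivals governs the comparison. The constant demand has the most outages under DFR arrivals. Under IFR arrivals with a density bound, it has the fewest among demands with a log-concave distribution function. We have also shown that two-level demands maximize the effective capacity in the settings of Theorems 3 and 5. Whether Theorem 2 holds without the condition on the demand remains open.

## Appendix

### A. Preliminaries

Let $P(n)=\sum_{i\le n}p(i)$, $X(n)=\sum_{i\le n}u(i)-P(n)$ and $\tau=\min\{n\ge1:X(n)>0\}$. For $0<z\le1$, define the measures
$$\ell_z=\sum_{n\ge0}z^n\Pr\{X(n)\in\cdot\,,\ X(1)>0,\dots,X(n)>0\},\qquad H_z=\mathbb E[z^\tau;\ \tau<\infty,\ X(\tau)\in\cdot\,].$$
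We use the following standard facts [15, Ch. VIII]. The battery level converges in distribution to $\pi_0\ell_1$ from any initial distribution, and
$$\ell_z=\sum_{k\ge0}H_z^{*k},\qquad1-\pi_0=\Pr\{\tau<\infty\},\qquad\ln\pi_0=-\sum_{n\ge1}\frac{\Pr\{X(n)>0\}}n.\tag{8}$$
Infinite demands kill the walk at an independent geometric time, and these identities remain valid.

**Change of measure.** Let $\tilde{\mathbb E}$ denote expectation when the arrivals have density $\tilde f(x)=e^{\mu x}f(x)/M(\mu)$ and the demands have distribution $M(\mu)e^{-\mu x}\Pr\{p\in dx\}$. Since $\tilde{\mathbb E}[e^{-\mu X(1)}]\le1$, the tilted walk has positive drift by Jensen's inequality.

Let $T$ be the tail of $\tilde f$, and let $R(y)=\mathbb E[e^{\mu(u-y)}\mid u>y]$. Then
$$T(y)=\frac{e^{\mu y}\bar F(y)R(y)}{M(\mu)},\qquad\tilde\rho:=\frac{\tilde f}{T}=\frac{\rho}{R}.\tag{9}$$
The function $R$ is non-decreasing for DFR arrivals and non-increasing for IFR arrivals. Hence, the tilt preserves both classes.

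Let $Y=p(\tau)-X(\tau-1)\ge0$. Under the tilted measure, given $Y=y$, the arrival $u(\tau)$ has density $\tilde f$ conditioned to exceed $y$, and $X(\tau)=u(\tau)-y$. Therefore,
$$1-\pi_0=\tilde{\mathbb E}[e^{-\mu X(\tau)}]=\tilde{\mathbb E}[1/R(Y)].\tag{10}$$

### B. Proof of Theorem 1

**Lemma 1.** *For DFR arrivals, $p\in\mathcal P_\mu$ and $0<z\le1$, there is a continuous convex $\Gamma$ on $[0,1]$ with $\Gamma(0)=0$ such that*
$$\int_x^\infty(\ell_z*f)(y)\,dy=\Gamma(e^{-\mu x}),\qquad x\ge0.$$

*Proof:* Since $\Gamma'(e^{-\mu x})=\mu^{-1}e^{\mu x}(\ell_z*f)(x)$, it suffices to show that $e^{\mu x}(\ell_z*f)(x)$ is non-increasing.

The measure $e^{\mu x}H_z(dx)=\tilde{\mathbb E}[z^\tau;X(\tau)\in dx]$ has mass at most one. Place its missing mass $c_0$ at infinity. The resulting distribution has tail
$$\bar H(x)=c_0+\tilde{\mathbb E}\Big[z^\tau\,\frac{T(x+Y)}{T(Y)}\Big].$$
Because $T$ is log-convex and non-increasing, $\bar H$ is log-convex and $\bar H/T$ is non-decreasing. Thus, $\kappa=\tilde f/\bar H=\tilde\rho\,T/\bar H$ is non-increasing.

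Consider the renewal process with interarrival tail $\bar H$. By (8), its renewal measure is $e^{\mu y}\ell_z(dy)$. If $\alpha_x$ denotes its age at time $x$, then
$$e^{\mu x}(\ell_z*f)(x)=M(\mu)\int_{[0,x]}\kappa(x-y)\bar H(x-y)\,e^{\mu y}\ell_z(dy)=M(\mu)\,\mathbb E[\kappa(\alpha_x)].$$

The age of a DFR renewal process is stochastically increasing in time [13]. The coupling behind this result also allows mass at infinity. Drive two copies by one planar Poisson process, with a renewal at each point below the current failure rate. The younger copy renews whenever the older one does, so their order is preserved. Starting them at age $0$ and at an age distributed as $\alpha_y$ gives $\alpha_x\le_{\rm st}\alpha_{x+y}$. Hence, $\mathbb E[\kappa(\alpha_x)]$ is non-increasing. ∎

Apply Lemma 1 to $p_1$ with $z=1$. The available energy then satisfies $\Pr\{\xi_1>x\}=\pi_0(p_1)\Gamma(e^{-\mu x})$. For an independent $p_2$ and $x\ge0$,
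$$\Pr\{\xi_1-p_2>x\}=\pi_0(p_1)\,\mathbb E[\Gamma(e^{-\mu x}e^{-\mu p_2})]\ge\pi_0(p_1)\,\mathbb E[\Gamma(e^{-\mu x}e^{-\mu p_1})]=\Pr\{e_1>x\}.$$
Thus, one step of the second system, started from $e_1$, stochastically increases the battery level. The recursion is monotone, so every later step does the same. In the limit, $e_1\le_{\rm st}e_2$. Setting $x=0$ and using (3) gives (4).

For exponential arrivals, $R\equiv M(\mu)$, and the ends of (4) coincide by (10). Conversely, suppose that they coincide. Under $p^\star$ we have $Y\ge p^\star$, so (10) forces $R(p^\star)=R(0)$. The residual of $u$ beyond $p^\star$ stochastically dominates $u$ and has the same exponential moment, so it has the same distribution. Therefore, $\rho$ is both periodic and monotone, and hence constant. ∎

### C. Proof of Theorem 2

The upper bound follows from (10), since $R\le R(0)=M(\mu)$. For the lower bound, we shrink the fluctuations of the demand while staying in $\mathcal P_\mu$. We show that the resulting derivative of $\ln\pi_0$ is also the derivative of a mean failure rate, whose sign is known. We use the version of $f$ with $\rho$ monotone and $f=0$ where $\bar F=0$.

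Write $V_1\le_{\rm rh}V_2$ if the distribution functions satisfy $F_1(y)F_2(x)\le F_1(x)F_2(y)$ for $x\le y$. This is the reversed hazard rate order, and it is implied by the likelihood ratio order. Adding an independent variable with a log-concave distribution function preserves this order, and also preserves log-concavity of a distribution function [16, Secs. 1.B, 1.C].

**Lemma 2.** *Let the arrivals have the IFR density $\tilde f$. Let $q_1\le_{\rm rh}q_2$ be finite demands with log-concave distribution functions, both giving the walk positive drift. Then the corresponding variables $Y$ satisfy $Y_1\le_{\rm st}Y_2$.*

*Proof:* Let $Z_j(1)=q_j(1)$ and
$$Z_j(i+1)=[Z_j(i)-u(i)]^++q_j(i+1).$$
The distribution function of $-u$ is log-concave. Taking the positive part multiplies a distribution function by $\mathbf 1_{[0,\infty)}$, which preserves log-concavity and the order. By induction, each $Z_j(i)$ has a log-concave distribution function, and $Z_1(i)\le_{\rm rh}Z_2(i)$. The steady-state limits, with distribution functions $F_j$, therefore satisfy $Z_1\le_{\rm rh}Z_2$.

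For $i\le\tau$ we have $Z_j(i)=q_j(i)-X(i-1)$, and the chain regenerates after $\tau$. Hence, $\Pr\{Y_j\in dy\}$ is proportional to $T(y)F_j(dy)$, which gives
$$\frac{\Pr\{Y_j>y\}}{\Pr\{Y_j\le y\}}=\frac{\int_y^\infty\big(F_j(x)/F_j(y)-1\big)\tilde f(x)\,dx}{\mathbb E[T(Z_j)\mid Z_j\le y]}.$$
By the order, passing from $j=1$ to $j=2$ cannot decrease the numerator or increase the denominator. If $F_2(y)=0$, then $\Pr\{Y_2>y\}=1$ and there is nothing to prove. ∎

**Step 1: a path in $\mathcal P_\mu$.** For $0<t\le1$, set
$$p_t=tp+d(t),\qquad d(t)=\mu^{-1}\ln\big(M(\mu)L(t\mu)\big)\ge0.$$
Then $p_t\in\mathcal P_\mu$, its distribution function is log-concave, and the path ends at $p$ when $t=1$. As $t\to0$, it converges to $p_{a,\infty}$ with $a=\mu^{-1}\ln(M(\mu)\Pr\{p<\infty\})$.

On $\{p<\infty\}$, differentiation gives
$$t\,\frac{dp_t}{dt}=p_t-m_t,\qquad m_t=\frac{\mathbb E[p_te^{-\mu p_t}]}{\mathbb E[e^{-\mu p_t}]}\le p^\star.$$
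Let $f_n=f^{*n}$, and let $P_t(n)$ be a sum of $n$ copies of $p_t$. Terms with $P_t(n)=\infty$ are read as zero. By (8), for almost every $t$,
$$t\,\frac d{dt}\ln\pi_0(p_t)=\sum_{n\ge1}\frac1n\,\mathbb E\big[f_n(P_t(n))\,(P_t(n)-nm_t)\big].\tag{11}$$

To justify this, note that $f_n(x)\le Ce^{-\mu x/2}M(\mu/2)^{n-1}$ for a constant $C$, and that $\mathbb E[e^{-\mu p_t/2}]\le M(\mu)^{-1/2}$. Hence, even with absolute values inside the expectations, the terms of the series in (8) and (11) are $O(\varrho^n)$ uniformly in $t$, where
$$\varrho=M(\mu/2)/\sqrt{M(\mu)}<1.$$
It follows that $\ln\pi_0(p_t)$ is locally absolutely continuous on $(0,1]$ and tends to $\ln\pi_0(p_{a,\infty})$ as $t\to0$.

**Step 2: the sign of (11).** Fix $t$. For $s\ge\mu$, let $q_s$ have distribution proportional to $e^{-sx}\Pr\{p_t\in dx\}$, and let $Q_s(n)$ be a sum of $n$ copies of it. Define
$$G(s)=\sum_{n\ge1}\frac1n\,\mathbb E\big[\tilde f^{*n}(Q_s(n))\big]=\sum_{n\ge1}\frac1n\,\frac{\mathbb E\big[e^{-(s-\mu)P_t(n)}f_n(P_t(n))\big]}{\big(M(\mu)\,\mathbb E[e^{-sp_t}]\big)^n}.$$
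The same geometric bound allows termwise differentiation near $s=\mu$. It shows that the right side of (11) equals $-G'(\mu+)$.

We next identify $G$. Consider the walk with arrival density $\tilde f$ and demand $q_s$. The quantity $\mathbb E[\tilde f^{*n}(Q_s(n))]$ is the mass of the hyperplane $\{X(n)=0\}$ under the measure
$$\prod_{i=1}^n\tilde f(u_i)\,du_1\cdots du_{n-1}\prod_{i=1}^n\Pr\{q_s\in dq_i\}.$$
This measure is invariant under cyclic shifts of the pairs $(u_i,q_i)$. The values $X(0),\dots,X(n-1)$ are almost everywhere distinct, so exactly one shift makes $X(1),\dots,X(n-1)$ all negative. Consequently,
$$G(s)=\sum_{n\ge1}\mathbb E\big[\tilde f(q_s(n)-X(n-1));\ \tau\ge n\big]=\mathbb E[\tilde\rho(Y)],\tag{12}$$
where $Y$ belongs to this walk.

The reversed hazard rate of $q_s$ at $x$ is that of $p_t$ divided by $\mathbb E[e^{s(x-p_t)}\mid p_t\le x]$. By log-concavity, the former is non-increasing in $x$ and the latter is non-decreasing. Thus, $q_s$ has a log-concave distribution function. Moreover, $q_s$ decreases with $s$ in the likelihood ratio order, so the drift stays positive for $s\ge\mu$.

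Since $\tilde\rho$ is non-decreasing, Lemma 2 and (12) show that $G$ is non-increasing. Hence, (11) is non-negative, and $\pi_0(p)\ge\pi_0(p_{a,\infty})$.

**Step 3: removing the mass at infinity.** After the change of measure, $p_{a,\infty}$ and $p^\star$ become the constants $a\le p^\star$. The function $1/R$ is non-decreasing. Lemma 2 and (10) therefore give $\pi_0(p_{a,\infty})\ge\pi_0(p^\star)$. ∎

### D. Proof of Theorem 3

Let $w=\phi/\phi(a)$, so that $w\ge1$ and $w=1$ on $[a,\infty)$. Since $p_j\ge a$, we have $w(p_{\rm c})=w(\xi)$. Define the kernels
$$K_jh(x)=\mathbb E\big[w(x+u)\,h([x+u-p_j]^+)\big],\qquad j=1,2.$$
They preserve the class of bounded, non-negative, non-increasing functions. The growth rate of $K_j^t1(0)$ is $\hat\chi_j=\chi(p_j)/\phi(a)\ge1$.

Fix $0<z<1/\hat\chi_1$. The measure $\ell=\sum_{t\ge0}z^t\delta_0K_1^t$ is finite and satisfies $z\,\ell K_1=\ell-\delta_0$. Every frame that leaves the battery non-empty has weight one. Decomposing at the last time the battery is empty gives $\ell=\ell(\{0\})\,\ell_z$, where $\ell_z$ is built from $p_1$.

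With $\Gamma$ from Lemma 1, for $x\ge0$,
$$(\ell K_j)\big((x,\infty)\big)=\ell(\{0\})\,\mathbb E[\Gamma(e^{-\mu x}e^{-\mu p_j})].$$
Thus, the tails of $\ell K_2$ dominate those of $\ell K_1$. The two measures have the same total mass, because $K_11=K_21$. Hence, for every $h$ in the above class,
$$\ell K_2h\le\ell K_1h\le z^{-1}\ell h.$$
Iterating gives $K_2^t1(0)\le\ell K_2^t1\le z^{-t}\ell1$. Therefore, $\hat\chi_2\le1/z$, and letting $z\uparrow1/\hat\chi_1$ gives $\hat\chi_2\le\hat\chi_1$. The last claim follows from (3). ∎

### E. Proofs of Theorem 4 and Proposition 1

Give the available energy the unnormalized density $e^{-\beta x}$, and weight one frame by $\phi(p_{\rm c})$. The stored energy then has mass $A(\beta)$ at zero and density $(1-\beta)B(\beta)e^{-\beta x}$ on $(0,\infty)$. After the next arrival, the available energy has density
$$A(\beta)e^{-x}+B(\beta)\big(e^{-\beta x}-e^{-x}\big).\tag{13}$$
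This lies between $\min\{A,B\}e^{-\beta x}$ and $\max\{A,B\}e^{-\beta x}$.

An initially empty battery gives $\xi(1)$ the density $e^{-x}$. This density is pointwise below $e^{-\beta x}$, and it is stochastically below the probability density $\beta e^{-\beta x}$. Iterating (13), and using monotonicity in the initial energy for the lower bound, we obtain
$$\min\{A(\beta),B(\beta)\}\le\chi\le\max\{A(\beta),B(\beta)\}.$$
Moreover, $\chi\ge\mathbb E[\phi(p)]$, because $p_{\rm c}(i)\le p(i)$.

If $A(\beta)=B(\beta)$ for some $\beta$, these bounds prove (6). Otherwise, $A<B$ throughout $(0,1)$, since both are continuous, $A\le1/\beta$, and $B\to\infty$ as $\beta\to1$. In that case,
$$\chi\le\inf_\beta B(\beta)\le B(0+)\le\mathbb E[\phi(p)]\le\chi,$$
which again proves (6). ∎

For Proposition 1, take $\phi\equiv1$ and $\beta=\mu$ in (13). Then $A=B=1$ by (2), so $\xi$ is exponential with rate $\mu$ for every $p\in\mathcal P_\mu$. Also, $\mathbb E[p_{\rm c}]=1$ by stationarity. Hence, for all $x\ge0$,
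$$\mathbb E[\min\{p_{\rm c},x\}]\le\min\big\{\mathbb E[\min\{\xi,x\}],\,1\big\},$$
with equality under $p^\star$. Thus, $p^\star$ maximizes $p_{\rm c}$ in the increasing concave order. ∎

### F. Proof of Theorem 5

Let $y(x)=-\phi'(x)/\phi(x)=\gamma\,\mathsf{snr}/(1+\mathsf{snr}\,x)$. It is strictly decreasing, with $y'=-y^2/\gamma$.

**Part 1.** Fix $\beta\in(0,1)$. The set $\mathcal P_\mu$ is convex and weakly compact, and $A(\beta)$ and $B(\beta)$ are continuous linear functionals on it. Let $p^\circ$ minimize $\max\{A,B\}$. By the minimax theorem, it also minimizes $\omega A+(1-\omega)B$ for some $\omega\in[0,1]$.

The constraint $\mathbb E[e^{-\mu p}]=1-\mu$ has a Lagrange multiplier $\eta$, because $1-\mu$ is interior to $[0,1]$. Thus, $p^\circ$ is supported on the global minimizers over $[0,\infty]$ of
$$J(x)=\omega\int_0^x\phi(t)e^{-\beta t}dt+c_2\,\phi(x)e^{-\beta x}+\eta e^{-\mu x},\qquad c_2=\frac{1-\omega}{1-\beta}\ge0.$$
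With $c_1=\omega-\beta c_2$, we have $e^{\mu x}J'(x)=k(x)-\mu\eta$, where
$$k(x)=e^{(\mu-\beta)x}\phi(x)\,(c_1-c_2y),$$
$$k'(x)=e^{(\mu-\beta)x}\phi(x)\Big[(\mu-\beta-y)(c_1-c_2y)+\frac{c_2y^2}{\gamma}\Big].$$
The bracket is a non-zero polynomial in $y$ of degree at most two. Its quadratic coefficient is $c_2(1+1/\gamma)\ge0$. Therefore, $\{k'<0\}$ is an interval, and $J$ is not constant on any interval.

If $J$ had three global minimizers, $J'$ would take the signs $+,-,+,-$ in this order. Then $k'$ would take the signs $-,+,-$, which is impossible. Hence, $p^\circ$ has at most two values.

By the first expression in (6), the infimum of $\chi$ over $\mathcal P_\mu$ equals its infimum over demands with at most two values. These demands form a compact set. By the second expression, $\chi$ is lower semicontinuous, so the infimum is attained.

**Part 2.** The equation $\int_0^a\phi=\phi(a)$ has a unique root $a$, which lies in $(0,1)$. Evaluating the integral gives $1+\mathsf{snr}\,a=v$, so that $-\ln\phi(a)/(N\theta)=\log_2v$.

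For any demand and any $\beta\in(0,1)$, put $W(x)=e^{-\beta x}\Pr\{p>x\}\in[0,1]$. Integration by parts yields
$$A=\int_0^\infty W\phi,\qquad\beta A+(1-\beta)B=1-\int_0^\infty Wy\,\phi .$$
Both quantities are at most $\max\{A,B\}$. Multiply the first by $y(a)$ and add the second. Using $\int_0^ay\phi=1-\phi(a)$ and $\int_0^a\phi=\phi(a)$, we obtain
$$(1+y(a))\big(\max\{A,B\}-\phi(a)\big)\ge\int_0^a(1-W)\big(y-y(a)\big)\phi+\int_a^\infty W\big(y(a)-y\big)\phi.\tag{14}$$
Both integrals are non-negative, so $\chi\ge\phi(a)$ by (6).

Since $a<1<p^\star$, the demand $p_{a,\infty}$ exists for every $\mu$. Its mass at infinity, $1-(1-\mu)e^{\mu a}$, vanishes as $\mu\to0$. Hence, for each fixed $\beta$,
$$\limsup_{\mu\to0}\chi(p_{a,\infty})\le\max\Big\{\int_0^a\phi(x)e^{-\beta x}dx,\ \frac{\phi(a)e^{-\beta a}}{1-\beta}\Big\}.$$
The right side tends to $\phi(a)$ as $\beta\to0$.

**Part 3.** Under the constant demand, $W\ge e^{-1}$ on $[a,1]$ for all $\beta$ and $\mu$. By (14) and (6),
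$$\chi(p^\star)\ge\phi(a)+\frac{e^{-1}}{1+y(a)}\int_a^1\big(y(a)-y(x)\big)\phi(x)\,dx.$$
The last term is positive and does not depend on $\mu$. ∎
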